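\documentclass[a4paper,11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Obtaining the finest pattern of mutual independence\\ by counting blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 A finite collection $X$ of random variables has a finest partition $\mu(X)$ into mutually independent groups. Marrelec and Giron showed that $\mu(X)$ is the intersection of all partitions of $X$ into two independent groups. We give a short proof of their theorem, including the existence of $\mu(X)$, for arbitrary distributions. It consists of one factorization identity and one choice, that of a pattern of mutual independence with as many blocks as possible. The lattice structure of the set of patterns, on which the original proof is built, is not used and follows as a corollary.
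\end{abstract}

\section{Introduction}

Groups of random variables $X_{a_1}, \dots, X_{a_k}$ are mutually independent when their joint law is the product of their individual laws. If the groups partition a collection $X = \{ X_1, \dots, X_n \}$, they form a pattern of mutual independence on $X$. Such patterns have been sought by Bayesian comparison of partitions \citep{MG21} and by conditional independence tests \citep{GA16}. The latter work also shows that the decomposition of a distribution into irreducible disjoint factors is unique. Partitions with two blocks have been used to test whether a distribution factorizes at all \citep[Appendix~C]{LPMB23}, and repeated splitting into two parts has been used to learn graphical models \citep{NB04}.

This note concerns the main theorem of \citet[Theorem~2]{MG23}: the finest pattern $\mu(X)$ is the intersection of the patterns with two blocks, which they call dichotomic. Their proof has three stages. They show that blocks of a pattern can be regrouped, then that the intersection of two patterns is a pattern, which gives the existence of $\mu(X)$, and finally that $\mu(X)$ cannot be strictly finer than the intersection of the dichotomic patterns. Stability by intersection is also the route to the finest factorization of a finite relation \citep[Lemma~6]{GM15} and of a quantum state (\citealp[Proposition~6.4]{R26}; \citealp[Lemma~S1]{SG26}). Another route is taken by \citet[Lemma~9.8]{Ma26}, who obtains the finest independent partition from logarithms of moment polynomials, and deduces that it is the common refinement of the independent bipartitions.

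The proof given here needs neither stability by intersection nor moments. Take a pattern with the largest number of blocks. No pattern can cut one of these blocks, because the cut would produce a pattern with one more block. The chosen pattern is therefore the finest, and it is recovered by setting each of its blocks against the rest. The closest earlier argument that we know is the stopping argument of \citet[Lemma~8]{NB04}, to which we return in the discussion.

Section~\ref{s:mip} fixes the definitions. Section~\ref{s:di} states the theorem and derives the structure of the set of patterns from it. Section~\ref{s:toy} treats an example, and Section~\ref{s:disc} compares the argument with earlier ones. The complete proof of the theorem is Appendix~\ref{an:main}.

\section{Mutual independence and partitions} \label{s:mip}

We set up a notation for marginal distributions (Section~\ref{ss:not}), recall how partitions are compared (Section~\ref{ss:part}), and define patterns (Section~\ref{ss:pat}).

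\subsection{Notations} \label{ss:not}

Let $N = \{ 1, \dots, n \}$, with $n \geq 1$. The variables $X_i$, $i \in N$, are defined on a common probability space and take their values in arbitrary measurable spaces. For $a \subseteq N$, write $X_a = (X_i)_{i \in a}$ and
\[
 P(a) = \Pr ( X_i \in E_i \text{ for all } i \in a ), \qquad P(\emptyset) = 1,
\]
where $E_i$ is a measurable set of values of $X_i$. An identity between such quantities is understood to hold for every choice of $E_1, \dots, E_n$. To \emph{marginalize} an identity to $b \subseteq N$ is to take $E_i$ equal to the whole space for each $i \notin b$. This turns every $P(a)$ into $P(b \cap a)$.

\subsection{Partitions} \label{ss:part}

A partition of $N$ is a set of disjoint nonempty blocks with union $N$, written $a_1 \mid \dots \mid a_k$. It \emph{separates} two indices if they lie in different blocks. We write $\pi \leqslant \pi'$, and call $\pi$ finer than $\pi'$, when every block of $\pi$ lies within a block of $\pi'$. The \emph{intersection}, or meet, $\wedge$ of a family of partitions is the partition that separates two indices exactly when some member of the family does. For the empty family, this is the one-block partition.

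\subsection{Patterns of mutual independence} \label{ss:pat}

\begin{definition}
 A partition $\pi$ of $N$ is a pattern of mutual independence on $X$, or simply a pattern, if
 \begin{equation} \label{eq:pattern}
  P(N) = \prod_{c \in \pi} P(c).
 \end{equation}
 The set of patterns is denoted by $\Pi(X)$.
\end{definition}

This is the usual mutual independence of the $X_c$, $c \in \pi$, since two probability measures on a product space are equal as soon as they agree on measurable rectangles \citep[Theorem~3.3]{B95}. The set $\Pi(X)$ is finite and contains the one-block partition.

\begin{definition}
 A pattern $\mu$ is the finest pattern if $\mu \leqslant \pi$ for all $\pi \in \Pi(X)$.
\end{definition}

Such a pattern necessarily equals $\wedge_{\pi \in \Pi(X)} \pi$, so there is at most one. Its existence is not assumed.

\section{Dichotomic independence} \label{s:di}

After recalling the notion introduced by \citet{MG23} (Section~\ref{ss:def}), we state their theorem (Section~\ref{ss:main}) and use it to describe all patterns (Section~\ref{ss:all}).

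\subsection{Definition} \label{ss:def}

\begin{definition}
 A pattern is dichotomic if it has exactly two blocks. The set of dichotomic patterns is denoted by $\Delta(X)$.
\end{definition}

Thus a bipartition $a \mid (N \setminus a)$ belongs to $\Delta(X)$ when $P(N) = P(a) \, P(N \setminus a)$.

\subsection{Recovering the finest pattern} \label{ss:main}

\begin{theorem}[Marrelec and Giron] \label{th:main}
 The finest pattern $\mu(X)$ exists, and
 \begin{equation} \label{eq:main}
  \mu(X) = \wedge_{\delta \in \Delta(X)} \delta.
 \end{equation}
\end{theorem}

Appendix~\ref{an:main} proves this directly from the definitions. In words, the finest pattern keeps two variables together unless $X$ can be divided into two independent parts with one of them on each side. The case $\Delta(X) = \emptyset$ is included and needs no separate treatment.

\subsection{The set of all patterns} \label{ss:all}

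The structural results that precede the theorem in \citet[Corollary~1, Theorem~1 and Proposition~2]{MG23} can now be read off from it.

\begin{corollary} \label{co:all}
 A partition $\pi$ is a pattern if and only if $\mu(X) \leqslant \pi$. In particular, $\Pi(X)$ is a sublattice of the lattice of partitions and, if $\mu(X)$ has $k$ blocks, $\Delta(X)$ consists of the $2^{k-1} - 1$ ways of merging them into two blocks.
\end{corollary}

\begin{proof}
 The condition is necessary by Theorem~\ref{th:main}. Conversely, let $\mu(X) \leqslant \pi$. Marginalizing $P(N) = \prod_{c \in \mu(X)} P(c)$ to a block $a$ of $\pi$ gives $P(a) = \prod_{c \in \mu(X),\, c \subseteq a} P(c)$. Multiplying over $a \in \pi$ gives Equation~\eqref{eq:pattern}. Hence $\Pi(X)$ is the interval between $\mu(X)$ and the one-block partition, and the remaining assertions follow.
\end{proof}

\section{Toy example} \label{s:toy}

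Let $X_1$, $X_2$, $X_4$ and $X_5$ be independent and uniform on $\{ -1, 1 \}$, and let $X_3 = X_1 X_2$. Then $123 \mid 4 \mid 5$ is a pattern. Each of $X_1$, $X_2$, $X_3$ is nonconstant and equal to the product of the other two, so it is not independent of that pair. Every pattern therefore keeps 1, 2 and 3 together, and $\mu(X) = 123 \mid 4 \mid 5$. Setting each block against the rest gives
\[
 \mu(X) = ( 123 \mid 45 ) \wedge ( 1235 \mid 4 ) \wedge ( 1234 \mid 5 ).
\]
The five variables are nevertheless pairwise independent. The number of blocks must therefore be maximized over partitions satisfying the full factorization~\eqref{eq:pattern}: pairwise independence of the blocks would not do.

\section{Discussion} \label{s:disc}

The three paragraphs of Appendix~\ref{an:main} replace Appendices~A, B and C of \citet{MG23} as a proof of their main theorem. Their statistical procedure and its consistency are separate matters, which we have not revisited.

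The saving is not only one of wording. Even in condensed form, the route through stability by intersection has to factorize the distribution over the common refinement of two patterns, iterate this to reach a finest pattern, and then use a regrouping property to produce dichotomic patterns. Here a single block is cut into two pieces, and the choice of a pattern with the most blocks replaces the iteration. The identity that performs the cut, Equation~\eqref{eq:cut}, also supplies the dichotomic patterns. Compared with the route of \citet{Ma26}, no moments, logarithms or auxiliary dependence structure are needed.

The ingredients all have precedents. Marginalizing one factorization to a block of another is the computation in \citet[Appendix~B]{MG23}. Choosing a factorization with the most factors is a familiar device from elementary arithmetic. \citet[Section~2.5]{GM15} describe their object of study as the independent partition with the most blocks, although they then construct it through stability by intersection. The final step, separating distinct blocks by an independent bipartition, appears in \citet{Ma26}.

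Closest in spirit, \citet[Algorithm~1 and Lemma~8]{NB04} split blocks for as long as an estimated conditional mutual information is small. They observe that the final partition refines every nearly independent bipartition, since the algorithm would otherwise not have stopped. The second paragraph of Appendix~\ref{an:main} is an exact, noniterative form of that observation. Their analysis, however, tracks the dependence between pairs of blocks. It passes to unions of blocks by bounding mutual information by a sum of pairwise terms, a bound that does not hold for general variables (compare $(X_1, X_2)$ with $X_3$ in Section~\ref{s:toy}). Maximizing within $\Pi(X)$ removes this step altogether, because the chosen blocks are mutually independent from the start. The contribution of this note is this arrangement, in which one identity yields both the existence of $\mu(X)$ and Equation~\eqref{eq:main}.

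\appendix

\section{Proof of Theorem~\ref{th:main}} \label{an:main}

Let $a$ be any block of any pattern $\pi$, and let $b \subseteq N$. Marginalizing Equation~\eqref{eq:pattern} to $b$ and to $b \setminus a$ gives, respectively, the two equalities
\begin{equation} \label{eq:cut}
 P(b) = P(b \cap a) \prod_{c \in \pi,\, c \neq a} P(b \cap c) = P(b \cap a) \, P(b \setminus a).
\end{equation}

Choose a pattern $\mu$ with the largest number of blocks. If a block $b$ of $\mu$ met both $a$ and $N \setminus a$, substituting Equation~\eqref{eq:cut} into $P(N) = \prod_{c \in \mu} P(c)$ would give a pattern with one more block. So each block of $\mu$ lies within any block of $\pi$ that it meets. Thus $\mu \leqslant \pi$ for every pattern $\pi$, that is, $\mu$ is the finest pattern.

In particular, two indices separated by some $\delta \in \Delta(X)$ are separated by $\mu$. Conversely, if $\mu$ separates $i$ and $j$, let $a$ be its block containing $i$. Then $a \mid (N \setminus a)$ separates $i$ and $j$, and it belongs to $\Delta(X)$ by Equation~\eqref{eq:cut} with $\pi = \mu$ and $b = N$. Hence $\mu = \wedge_{\delta \in \Delta(X)} \delta$. \qed

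\end{document}
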